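# Multivariate wavelet kernel regression on all subsets of an irregular design

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Touzani and Busby for the wavelet kernel ANOVA (WK-ANOVA) bounds the error averaged over the whole design. We construct a randomized estimator, the refitted WK-ANOVA, whose error on each subset of $k$ design points is at most of the order of the minimax rate for $k$ observations. The bound holds for all subsets at once, with no extra logarithmic factor and no condition on the design. It is proved for Gaussian noise of known variance, for ANOVA models of fixed order, and for Besov-type balls with integrability $1\le p\le2$, smoothness above $1/p$ and radius at least the noise level. The estimator does not use the parameters of the ball, and it solves polylogarithmically many convex programs of polynomial size. For fixed dimension, radius and noise level, the bound is sharp for each $k$ in the worst case over designs. It then also gives the worst-design minimax rate in every empirical $L_u$ norm, $u\ge2$, except at one critical exponent. In fixed dimension we also treat an unknown variance, and prediction under an arbitrary input distribution.

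*Keywords:* Wavelet, ANOVA, Irregular design, Adaptive estimation, Minimax rate.

## 1. Introduction

The subject of this work is the estimation of a function $f_0$ on $[0,1]^d$ from the data

$$y_i=f_0(\mathbf x_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $n\ge2$, the errors are independent $N(0,\sigma^2)$ variables, and the design points are arbitrary.

Wavelet kernels allow (1) to be fitted without moving the data to a grid. Amato et al. (2006) used them in one dimension, and Touzani and Busby combined them with the COSSO of Lin and Zhang (2006) to obtain the WK-ANOVA. Theorem 3.2 of Touzani and Busby concerns additive functions with Sobolev components of order $s>1/2$. It states that, after suitable tuning, the root mean squared error over the design is $O_p(n^{-s/(2s+1)})$. Mean squared error bounds are now available for sparse additive models (Tan and Zhang, 2019), Besov penalties (Haris et al., 2018) and total variation penalties (Sadhanala and Tibshirani, 2019). Lin (2000) found the rate for tensor product interactions. Ferrere et al. (2026) let the dimension grow, under a design density bounded above and below.

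An average over an irregular design says little about its sparsely sampled parts. We show in Section 5 that the WK-ANOVA, tuned as above, can make errors of order one at about $n^{1/(2s+1)}$ points. Local rates are known in one dimension (Gaïffas, 2009; Schmidt-Hieber and Zamolodtchikov, 2024), but they rest on the observations near a given point. In an ANOVA model most of the information on $f_0(\mathbf x_i)$ may come from distant points.

The closest results that we know concern covariate shift. Amortila et al. (2024) bound the probability that the error exceeds a threshold, given a finite class that approximates $f_0$ in the supremum norm. Applied to nets, their result gives bounds of the shape obtained here. However, their estimator solves a nonconvex min-max problem over the class, and they leave its computation open. Ma et al. (2023) show that kernel ridge regression is optimal up to a logarithm when the density ratio is at most $B$, provided it is tuned with $B$.

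We construct one estimator which satisfies, for additive functions in fixed dimension and on every design,

$$\max_{\emptyset\ne S\subset\{1,\dots,n\}}\ |S|^{\frac{2\alpha}{2\alpha+1}}\ \frac1{|S|}\sum_{i\in S}\{\hat f_i-f_0(\mathbf x_i)\}^2=O_p(1)$$

whenever the components lie in a Besov space $B^\alpha_{p,\infty}$ with $1\le p\le2$ and $\alpha>1/p$. The rate of Touzani and Busby is the single term $S=\{1,\dots,n\}$ with $p=2$. The estimator uses $\sigma$, but not $\alpha$, $p$ or the norm of $f_0$, and it is built from convex programs. The full statement, Theorem 3.1, is nonasymptotic and covers interactions of any fixed order. To our knowledge no such bound was previously available for additive or ANOVA models.

The method fits several noisy copies of the data, keeps the points where the fits agree, and refits on the remaining points only. Several ingredients are borrowed:

- The penalty is a weighted form of the lava penalty of Chernozhukov et al. (2017).
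- The splitting of Gaussian noise appears in Nemirovski (2000).
- The range of independent symmetric estimates serves as a confidence interval in Kuchibhotla et al. (2024).
- The resolution is selected by the method of Lepski (1991).
- The final combination resembles the intersection of intervals of Goldenshluger and Nemirovski (1997).

Our contribution is the refitting scheme, its analysis through a pathwise bound on the bias, and the resulting rates.

Section 2 fixes the notation. Section 3 presents the estimator and the main results, and Section 4 gives two extensions. Examples follow in Section 5, and the proofs are collected at the end.

## 2. Multiresolution analysis and wavelet kernel

### 2.1. Multiresolution analysis

Let $\psi$ be a bounded, compactly supported orthonormal wavelet, for instance a Daubechies wavelet. Write $\psi_{j,k}$, $j\ge0$, $0\le k<2^j$, for its periodized dilates and translates. Together with the constant function they are orthonormal in $L_2([0,1])$.

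Fix an interaction order $r\le d$, and let $q=\sum_{i=1}^r\binom di$ be the number of ANOVA components. Let $G_j$ index the products

$$\psi_g(\mathbf x)=\prod_{l\in U}\psi_{j_l,k_l}(x^{(l)}),\qquad 1\le|U|\le r,\qquad \sum_{l\in U}j_l=j,$$

and put $D_j=q(j+1)^{r-1}2^j$. Each choice of $U$ and $(j_l)$ gives $2^j$ functions. Boundedly many of them are nonzero at a given point, and each is bounded by a multiple of $2^{j/2}$. Counting these choices, and using $q\le2^r\binom dr$, we find a constant $A=A(r,\psi)\ge1$ such that

$$\frac{D_j}{A}\le|G_j|\le D_j,\qquad \sum_{g\in G_j}\psi_g(\mathbf x)^2\le AD_j,\qquad \#\{g\in G_j:\psi_g(\mathbf x)\ne0\}\le A2^{-j}D_j.\tag{2}$$

We also have $2^iD_j\le D_{j+i}\le2^i(i+1)^{r-1}D_j$.

For $1\le p\le2$ and $s>1/2$, let $\mathcal B^s_p(M)$ be the class of functions

$$f=b+\sum_{j\ge0}\sum_{g\in G_j}\beta_g\psi_g,\qquad b\in\mathbb R,\qquad \Big(\frac1q\sum_{g\in G_j}|\beta_g|^p\Big)^{1/p}\le M2^{-js}\ \text{ for all }j.\tag{3}$$

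The series converges uniformly by (2). The smoothness of the class is

$$\alpha=s+1/p-1/2,$$

so the condition $s>1/2$ means $\alpha>1/p$. For $r=1$ and a sufficiently regular wavelet, the class contains all sums of $d$ functions taken from a ball of the periodic Besov space $B^\alpha_{p,\infty}$. The case $p=2$ contains the Sobolev balls of Touzani and Busby. The case $p=1$ contains the balls of their coefficientwise penalty $\sum_j2^{js}\sum_{g\in G_j}|\beta_g|$.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $(s,p,r,\psi)$. We write $\mathbf f_0=(f_0(\mathbf x_i))_i$, $|\cdot|$ for the Euclidean norm, and $\|\mathbf a\|_S^2=|S|^{-1}\sum_{i\in S}a_i^2$.

### 2.2. Wavelet kernel

Section 4 uses one fixed reproducing kernel Hilbert space $\mathcal H_\Gamma$. Its weights are $\Gamma_j=2^j(j+1)^{2r+4}$, and its norm and kernel are

$$\|f\|_\Gamma^2=b^2+\sum_j\Gamma_j\sum_{g\in G_j}\beta_g^2,\qquad K(\mathbf x,\mathbf x')=1+\sum_j\Gamma_j^{-1}\sum_{g\in G_j}\psi_g(\mathbf x)\psi_g(\mathbf x').$$

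The kernel is bounded by (2). Every $f\in\mathcal B^s_p(M)$ satisfies $\|f\|_\Gamma^2\le b^2+Cq^2M^2$.

## 3. The refitted wavelet kernel ANOVA

### 3.1. Definition

Let $H(a)=a^2/2$ for $|a|\le1$ and $H(a)=|a|-1/2$ otherwise. Put $h=\lceil\log_2(nq)\rceil$. The basic fit depends on a set $S\subset\{1,\dots,n\}$, a resolution $J\ge0$ and two numbers $m,v>0$. Given $\mathbf z\in\mathbb R^S$, we minimize

$$\frac12\sum_{i\in S}\{z_i-f(\mathbf x_i)\}^2+v^2\sum_{j=J+1}^{L}\sum_{g\in G_j}\omega_gH(\vartheta_g)\tag{4}$$

over the expansions $f$ with levels at most $L=(J+h)^2$, where for $g\in G_j$

$$\omega_g=(j-J+1)^{r+1},\qquad \vartheta_g=2^{(j-J)/2}\sqrt m\,\beta_g/v.$$

We denote the vector of fitted values by $T(\mathbf z)$. Since $H(a)=\min_{\theta\ge1}(a^2/\theta+\theta-1)/2$, criterion (4) is a garrote form of the WK-ANOVA in which the multipliers $\theta$ are kept away from zero.

The refitted WK-ANOVA $\hat{\mathbf f}\in\mathbb R^n$ is assembled from such fits in Section 3.2. It does not depend on $(s,p,M)$. Its accuracy is measured against the rates

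$$\rho_k^2=\frac{q\sigma^2}{k}\Big\{\kappa_k\log^{2(r-1)s}(e\kappa_k)\Big\}^{1/(2\alpha+1)},\qquad \kappa_k=\frac{kM^2}{\sigma^2}.\tag{5}$$

**Theorem 3.1.** *Let $1\le p\le2$, $s>1/2$ and $M\ge\sigma$, and let $\sigma$ be known. For every design in $[0,1]^d$ and every $f_0\in\mathcal B^s_p(M)$, the variable*

$$Z=\max_{\emptyset\ne S\subset\{1,\dots,n\}}\frac{\|\hat{\mathbf f}-\mathbf f_0\|_S}{\rho_{|S|}}$$

*satisfies $\Pr(Z>\zeta)\le C\exp(-\zeta^c)$ for all $\zeta\ge1$. The constants do not depend on $n$, $d$, $M$, $\sigma$ or the design.*

In particular all moments of $Z$ are bounded, and the $k$th largest error is at most $Z\rho_k$ for every $k$. The rate $\rho_k$ cannot be improved as long as it is below the noise level, even for one subset known in advance.

**Theorem 3.2.** *Let $1\le p\le2$, $s>1/2$, $M\ge\sigma$ and $1\le k\le n$, and put $S=\{1,\dots,k\}$. There is a design on which every estimator $\check{\mathbf f}$ satisfies*

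$$\sup_{f_0\in\mathcal B^s_p(M)}E\|\check{\mathbf f}-\mathbf f_0\|_S^2\ge c\min(\rho_k,\sigma)^2 .$$

For fixed $d$, $M$ and $\sigma$, the right side is of order $\rho_k^2$ for all $k$. The two theorems then determine the rates in the norms $\|\mathbf a\|_u=(n^{-1}\sum_i|a_i|^u)^{1/u}$.

**Corollary 3.3.** *Fix $d$, $M\ge\sigma$, $1\le p\le2$ and $s>1/2$. As $n\to\infty$,*

$$\sup_{\rm design}\ \inf_{\check{\mathbf f}}\ \sup_{f_0\in\mathcal B^s_p(M)}\big(E\|\check{\mathbf f}-\mathbf f_0\|_u^2\big)^{1/2}\asymp\begin{cases}\{n^{-\alpha}(\log n)^{(r-1)s}\}^{1/(2\alpha+1)},&2\le u<2+1/\alpha,\\ n^{-1/u},&2+1/\alpha<u\le\infty.\end{cases}$$

*The estimator $\hat{\mathbf f}$ attains all these rates. At $u=2+1/\alpha$ it attains the first one within a factor $(\log n)^{1/u}$.*

Two properties of (4) drive the proof. The first separates the fit into the signal, the fit to pure noise, and a remainder which is small for every value of the noise. Put

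$$\eta_J=M2^{-Js}D_J^{1/2}(q/D_J)^{1/p}=\sqrt q\,M2^{-J\alpha}(J+1)^{-(r-1)(1/p-1/2)}.$$

**Lemma 3.4.** *The map $T$ is well defined, odd and 1-Lipschitz. If $f_0\in\mathcal B^s_p(M)$, then for every $\boldsymbol\epsilon\in\mathbb R^S$ we have, on $S$,*

$$T(\mathbf f_0+\boldsymbol\epsilon)=\mathbf f_0+T(\boldsymbol\epsilon)+\boldsymbol\delta,\qquad |\boldsymbol\delta|^2\le Cqv^2\big(M2^{-Js}\sqrt m/v\big)^p+C4^{-h}\eta_J^2 .$$

The second says that the fit to pure noise behaves like a projection of rank $O(D_J)$, on any design.

**Lemma 3.5.** *If $|S|\le m$ and $\boldsymbol\epsilon\sim N(0,v^2I)$, then $E\exp\{|T(\boldsymbol\epsilon)|^2/(4v^2)\}\le\exp(A_1D_J)$, where*

$$A_1=2+A+2\sum_{i\ge1}2^i(i+1)^{r-1}e^{-(i+1)^2/4}.$$

### 3.2. Algorithm

We use the following constants, which depend only on $r$ and $\psi$:

$$C_0=2^r(72A_1+73),\qquad A_2=C_0\max_{\ell\ge1}2^{1-\ell}\ell^2(\ell+1)^{r+3},\qquad C_1=C_0+1+7A_2 .$$

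The thresholds are the numbers $t=\sigma2^i$ with $|i|\le h$, and $t_+=\sigma2^h$ is the largest. Put $N_{t,J}=\sigma^2D_J/t^2$, and note that $N_{t,3h}\ge n$.

We also need a rule for combining numbers $a_t$ indexed by consecutive dyadic thresholds. Given $\gamma>0$, start with $\bar a_t=a_t$ at the largest threshold. Going down, let $\bar a_t$ be the point of $[\bar a_{2t}-2\gamma t,\ \bar a_{2t}+2\gamma t]$ nearest to $a_t$. We call the last value the *$\gamma$-combination* of the $a_t$.

1. **Copies.** For each $\ell=1,\dots,3h$, create $3\ell$ copies of the data with noise variance $v_\ell^2=6\ell^3\sigma^2$, all copies having independent noise. To do so, add to each $y_i$ an independent centred Gaussian vector with covariance $\operatorname{diag}(v^2)-\sigma^2\mathbf 1\mathbf 1^T$, where $\operatorname{diag}(v^2)$ lists the variances of all the copies. This matrix is positive semidefinite by the Cauchy–Schwarz inequality, because $\sigma^2\sum_\ell3\ell/v_\ell^2<1$.

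2. **Refitting.** For each $t<t_+$ and $0\le J\le3h$, put $m_\ell=C_0(\ell+1)^4N_{t,J+\ell}$. Let $\ell_0$ be the least $\ell\ge0$ with $m_\ell\ge n$, and let $S_{\ell_0}=\{1,\dots,n\}$. For $\ell=\ell_0,\dots,1$, do the following.
   - Fit each of the $3\ell$ copies of stage $\ell$ by (4), with parameters $(S_\ell,J+\ell,m_\ell,v_\ell)$.
   - If the fitted values at $i$ have range at most $4t$, let $\hat f_i^{t,J}$ be the first of them.
   - Let $S_{\ell-1}$ consist of the other points of $S_\ell$.

   Finally put $\hat f_i^{t,J}=y_i$ for $i\in S_0$.

3. **Resolution.** For each $t<t_+$, let $\hat{\mathbf f}^t=\hat{\mathbf f}^{t,\hat J}$, where $\hat J$ is the least $J\le3h$ such that
$$\#\{i:|\hat f_i^{t,J}-\hat f_i^{t,J'}|>12t\}\le2C_1N_{t,J'}\quad\text{for all }J<J'\le3h.$$
Put $\hat{\mathbf f}^{t_+}=\mathbf y$.

4. **Combination.** Let $\hat f_i$ be the 18-combination of the $\hat f_i^t$.

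The algorithm solves $O(h^4)$ problems (4), each of which is a convex quadratic program. They involve $O(h^2)$ levels, so by (2) each has $O(nqh^{2r})$ nonzero columns. Step 2 has the following guarantee.

**Lemma 3.6.** *There is $c_*=c_*(s,p,r,\psi)>0$ with the following property. If $f_0\in\mathcal B^s_p(M)$ and $\eta_J\le c_*t$, then with probability at least $1-C\exp(-cD_J^{1/6})$,*

$$\#\{i:|\hat f_i^{t,J}-f_0(\mathbf x_i)|>6t\}\le C_1N_{t,J}.$$

## 4. Extensions in fixed dimension

### 4.1. Unknown noise level

Let $\Pi$ project onto the span of $\lceil n/2\rceil$ eigenvectors of the matrix $\{K(\mathbf x_i,\mathbf x_l)\}$ with the smallest eigenvalues. Put $\hat\sigma_0^2=|\Pi\mathbf y|^2/\lceil n/2\rceil$. Define $\hat\sigma$ by rounding $\log\hat\sigma_0$ to the nearest multiple of $n^{-1/2}$.

**Theorem 4.1.** *Fix $d$, $M\ge\sigma$ and $f_0\in\mathcal B^s_p(M)$, with $1\le p\le2$ and $s>1/2$. If the algorithm is run with $\hat\sigma$ in place of $\sigma$, then $Z=O_p(1)$ along every sequence of designs.*

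### 4.2. Prediction at new inputs

To obtain a function on the whole cube we smooth $\hat{\mathbf f}$ by support vector regression. For $t=\sigma2^i$, $i\ge-h$, let $f_t$ minimize

$$\sum_{l=1}^n\big(|f(\mathbf x_l)-\hat f_l|-t\big)_+^2+\|f\|_\Gamma^2\tag{6}$$

over $\mathcal H_\Gamma$. Let $t^*$ be the first such threshold with $t^*\ge\max_l|\hat f_l|$, so that $f_t=0$ for $t\ge t^*$. Let $\tilde f(\mathbf x)$ be the 5-combination of the $f_t(\mathbf x)$, $t\le t^*$.

**Theorem 4.2.** *Keep the assumptions of Theorem 3.1, and suppose that the constant term of $f_0$ satisfies $|b|\le M$. Let the $\mathbf x_i$ be drawn independently, and independently of the noise, from any distribution $P$ on $[0,1]^d$. For $\zeta\ge1$, with probability at least $1-C\exp(-\zeta^c)$,*

$$\|\tilde f-f_0\|_\infty\le\zeta\rho_1\qquad\text{and}\qquad P\{|\tilde f-f_0|>\zeta\rho_k\}\le k/n\quad\text{for }k=1,\dots,n.$$

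*On this event the upper bounds of Corollary 3.3 hold in $L_u(P)$, up to a factor $C\zeta$. Moreover, $\|\tilde f-f_0\|_{L_2(Q)}\le C\zeta\rho_{\lceil n/B\rceil}$ for all $1\le B\le n$ and all distributions $Q\le BP$. Here the constants also depend on $d$ and $M/\sigma$, and on $u$ for the $L_u$ bounds, but not on $P$.*

## 5. Examples

### 5.1. Example 1

The original WK-ANOVA does not satisfy Theorem 3.1. It minimizes $n^{-1}\sum_i\{y_i-f(\mathbf x_i)\}^2+\lambda^2R(f)$, where $R$ is a sum of blockwise Sobolev norms of order $s>1/2$. Suppose that $\lambda\to0$ and $n\lambda^2\to\infty$.

Take $d=1$, $f_0=\psi_{0,0}$, and two points with $f_0(x')\ne f_0(x'')$. Place $k=\lfloor an\lambda^2\rfloor$ observations at $x'$ and the others at $x''$, where $a>0$ is a small constant. Write $\Delta=f(x')-f(x'')$, and let $\bar\Delta$ be the difference of the two sample means.

By (2), $|\Delta|\le CR(f)$. Hence the criterion at $f$ exceeds its value at the constant $\bar y$ by at least $|\Delta|(\lambda^2/C-2k|\bar\Delta|/n)$. For small $a$, the fitted values therefore equal $\bar y$ with probability tending to one, and $\bar y\to f_0(x'')$.

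So the error stays of order one on $k\to\infty$ points, and the $L_u$ error is at least of order $\lambda^{2/u}$. The usual choice $\lambda\asymp n^{-s/(2s+1)}$ gives $k\asymp n^{1/(2s+1)}$ and loses a power of $n$ for every $u>2$. On the same $k$ points the refitted estimator has root mean squared error $O_p(\rho_k)$, which tends to zero.

### 5.2. Example 2

For additive models, (5) becomes

$$\rho_k=\sqrt d\,M^{1/(2\alpha+1)}(\sigma^2/k)^{\alpha/(2\alpha+1)}.$$

The exponent of $1/k$ is $s/(2s+1)$ for $p=2$ and $(2s+1)/(4s+4)$ for $p=1$. These are the classical exponents for $k$ equispaced observations (Donoho and Johnstone, 1998). For fixed $d$, $M$ and $\sigma$, Theorem 3.1 says that the number of design points with error above $t$ is $O_p(t^{-2-1/\alpha})$, uniformly in $t$ and however large $n$ is.

### 5.3. Example 3

For two-way interactions and $p=2$ we obtain $\rho_k\asymp\{\log(ek)/k\}^{s/(2s+1)}$, the rate of Lin (2000), on all subsets. The entropy numbers of the bivariate mixed Sobolev ball are larger in the supremum norm than in $L_2$, by the square root of a logarithm (Temlyakov, 1995). A bound in terms of supremum norm nets would therefore carry a higher power of the logarithm.

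## 6. Conclusion

Under Gaussian noise and the smoothness condition (3), the refitted WK-ANOVA extends the guarantee of Touzani and Busby from the full design to all its subsets simultaneously. It also covers interactions of fixed order and needs no knowledge of the smoothness.

Optimality is proved in the worst case over designs, not for each design separately. We have not determined the logarithmic factor at $u=2+1/\alpha$. Nor do we recover the parametric rate that the original theorem allows for constant $f_0$. The constants of the algorithm were chosen for the proofs, and no numerical study is reported.

## Proofs

*Proof of Lemma 3.4.* Once the unpenalized columns are projected out, (4) is coercive in the remaining coefficients, so a minimizer exists. Write $X\theta$ for the vector of values of an expansion with coefficients $\theta$, and $\Omega(\theta)$ for the penalty. A minimizer satisfies

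$$X^T(\mathbf z-X\theta)=\nabla\Omega(\theta).\tag{7}$$

Take minimizers $\theta,\theta'$ for $\mathbf z,\mathbf z'$. Monotonicity of $\nabla\Omega$ gives $|X(\theta-\theta')|^2\le\langle\mathbf z-\mathbf z',X(\theta-\theta')\rangle$. Thus $T$ is well defined and 1-Lipschitz. It is odd because $\Omega$ is even.

Let $\mathbf f^L=X\theta^0$ be the truncation of $\mathbf f_0$ at level $L$. Let $\theta'$ and $\theta''$ be minimizers for $\mathbf f^L+\boldsymbol\epsilon$ and for $\boldsymbol\epsilon$, and put $\boldsymbol\delta_1=X(\theta'-\theta''-\theta^0)$. Subtracting the two equations (7) gives $-X^T\boldsymbol\delta_1=\nabla\Omega(\theta')-\nabla\Omega(\theta'')$. Therefore

$$|\boldsymbol\delta_1|^2=v^2\sum_g\omega_g\,w_g\{\vartheta^0_g-(\vartheta_g'-\vartheta_g'')\},\qquad w_g=H'(\vartheta_g')-H'(\vartheta_g'').$$

The function $H'$ is nondecreasing, 1-Lipschitz and bounded by one. Hence $|w_g|\le2$ and $w_g(\vartheta_g'-\vartheta_g'')\ge w_g^2$, so

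$$w_g\{\vartheta^0_g-(\vartheta_g'-\vartheta_g'')\}\le|w_g\vartheta_g^0|-w_g^2\le\min\{|\vartheta^0_g|^2/4,\ 2|\vartheta_g^0|\}\le2|\vartheta_g^0|^p .$$

By (3),

$$|\boldsymbol\delta_1|^2\le2qv^2\big(M2^{-Js}\sqrt m/v\big)^p\sum_{i\ge1}(i+1)^{r+1}2^{-ip(s-1/2)},$$

and the series converges because $s>1/2$.

Since $T$ is 1-Lipschitz, $|\boldsymbol\delta-\boldsymbol\delta_1|\le2|\mathbf f_0-\mathbf f^L|$. By (2) and (3),

$$|\mathbf f_0-\mathbf f^L|^2\le n\Big\{\sum_{j>L}qM2^{-js}(AD_j)^{1/2}\Big\}^2\le Cnq^3M^22^{-L(s-1/2)}.$$

This is at most $C4^{-h}\eta_J^2$, because $L=(J+h)^2$, $nq^3\le2^{3h}$ and $\eta_J\ge M2^{-J(\alpha+r)}$. □

*Proof of Lemma 3.5.* We use two published inequalities.

- (Maurey, 1991) If $Y$ is a standard Gaussian vector in a Euclidean space and $\varphi$ is measurable with values in $[0,\infty]$, then $E\exp[\inf_w\{\varphi(w)+|Y-w|^2/4\}]\le1/Ee^{-\varphi(Y)}$.
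- (Šidák, 1967) A centred Gaussian vector $(Y_g)$ satisfies $\Pr(|Y_g|\le a_g\text{ for all }g)\ge\prod_g\Pr(|Y_g|\le a_g)$.

By scaling we may take $v=1$. Let $\Pi_0$ project onto the span of the unpenalized columns. Its rank is at most $1+\sum_{j\le J}D_j\le3D_J$. For a penalized index $g\in G_j$ put

$$\boldsymbol\phi_g=2^{-(j-J)/2}m^{-1/2}(I-\Pi_0)(\psi_g(\mathbf x_i))_{i\in S},\qquad\text{and let}\quad Y=(I-\Pi_0)\boldsymbol\epsilon .$$

Then $T(\boldsymbol\epsilon)=\Pi_0\boldsymbol\epsilon+\boldsymbol\xi$, where $\boldsymbol\xi=\sum_g\vartheta_g\boldsymbol\phi_g$ and $\vartheta$ minimizes $\frac12|Y-\sum_g\vartheta_g\boldsymbol\phi_g|^2+\sum_g\omega_gH(\vartheta_g)$. The two terms are orthogonal and independent, and $Ee^{|\Pi_0\boldsymbol\epsilon|^2/4}\le2^{3D_J/2}\le e^{2D_J}$.

On $\ker\Pi_0$ define $V=\sum_g\boldsymbol\phi_g\boldsymbol\phi_g^T/(2\omega_g)$. Put $\varphi(w)=w^TVw/2$ if $|\langle\boldsymbol\phi_g,w\rangle|\le\omega_g$ for all $g$, and $\varphi(w)=\infty$ otherwise. For $|a|\le\omega$ we have $\omega H(\vartheta)\ge a\vartheta-a^2/(2\omega)$. Together with the optimality condition, this gives for every $w$

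$$\langle Y-\boldsymbol\xi,\boldsymbol\xi\rangle=\sum_g\omega_gH'(\vartheta_g)\vartheta_g\ge\sum_g\omega_gH(\vartheta_g)\ge\langle w,\boldsymbol\xi\rangle-2\varphi(w).$$

It follows that $|\boldsymbol\xi|^2\le|Y-w|^2+4\varphi(w)$. Maurey's inequality yields $Ee^{|\boldsymbol\xi|^2/4}\le1/Ee^{-\varphi(Y)}$. Now

$$Ee^{-\varphi(Y)}=\det(I+V)^{-1/2}\Pr(|\langle\boldsymbol\phi_g,W\rangle|\le\omega_g\text{ for all }g),\qquad W\sim N(0,(I+V)^{-1}).$$

Since $I+V\succeq\boldsymbol\phi_g\boldsymbol\phi_g^T/(2\omega_g)$, the variance of $\langle\boldsymbol\phi_g,W\rangle$ is at most $2\omega_g$. By Šidák's inequality the probability is at least $\prod_g(1-e^{-\omega_g/4})$. As $\omega_g\ge4$, we obtain

$$\log Ee^{|\boldsymbol\xi|^2/4}\le\tfrac12\operatorname{tr}V+2\sum_ge^{-\omega_g/4}.$$

By (2) and $|S|\le m$, we have $\sum_{g\in G_{J+i}}|\boldsymbol\phi_g|^2\le A(i+1)^{r-1}D_J$. Hence $\operatorname{tr}V\le AD_J$. Finally $|G_{J+i}|\le2^i(i+1)^{r-1}D_J$, and $\omega_g\ge(i+1)^2$ on $G_{J+i}$. Adding the three contributions gives $A_1D_J$. □

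*Proof of Lemma 3.6.* Write $N=N_{t,J}$. By Lemma 3.4 the fits of stage $\ell$ have the form $\mathbf f_0+\boldsymbol\xi^{\ell,a}+\boldsymbol\delta^{\ell,a}$, $a=1,\dots,3\ell$, where $\boldsymbol\xi^{\ell,a}$ is the fit to the noise of the copy. The set $S_\ell$ depends only on the copies of the stages above $\ell$. Given those copies, the $\boldsymbol\xi^{\ell,a}$ are independent, identically distributed and symmetric.

*The remainders.* We have $m_\ell/v_\ell^2\le3C_0\ell D_{J+\ell}/t^2$ and

$$q\big(M2^{-(J+\ell)s}D_{J+\ell}^{1/2}\big)^p\le(\ell+1)^{r-1}2^{-\ell p(s-1/2)}D_J\eta_J^p .$$

Since $t\le\sigma2^h$, we also have $4^{-h}\eta_{J+\ell}^2\le\sigma^22^{-2\ell\alpha}(\eta_J/t)^2$. So for $\eta_J\le t$, Lemma 3.4 gives

$$\sum_{\ell,a}|\boldsymbol\delta^{\ell,a}|^2\le C\sigma^2D_J(\eta_J/t)^p\sum_{\ell\ge1}(\ell+1)^{r+4}2^{-\ell p(s-1/2)}.$$

For $c_*$ small enough we therefore have, for all values of the noise,

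$$\sum_{\ell,a}|\boldsymbol\delta^{\ell,a}|^2\le t^2N.\tag{8}$$

*The noise.* Condition on the stages above $\ell$, and suppose that $|S_\ell|\le m_\ell$. By Lemma 3.5 and Markov's inequality, except with probability $\exp(-3\ell D_{J+\ell})$,

$$\sum_a|\boldsymbol\xi^{\ell,a}|^2\le72(A_1+1)\ell^4t^2N_{t,J+\ell}.\tag{9}$$

Let $I_i$ be the smallest interval containing all the $\xi_i^{\ell,a}$, and put

$$F_\ell^2=\sum_{i\in S_\ell}\min\{t,\operatorname{dist}(0,I_i)\}^2 .$$

By symmetry and independence, $\Pr(0\notin I_i)\le2^{1-3\ell}$. Hence

$$EF_\ell^2\le2^{1-3\ell}t^2m_\ell\le A_22^{-\ell}\ell^{-2}\sigma^2D_J .$$

The distance $\operatorname{dist}(0,I_i)$ changes by at most the largest change in the $\xi_i^{\ell,a}$, and $T$ is 1-Lipschitz. So $F_\ell$ is a 1-Lipschitz function of the noise of stage $\ell$. By Gaussian concentration it exceeds its mean by $w$ with probability at most $\exp\{-w^2/(2v_\ell^2)\}$. Using this bound and Markov's inequality, we find that

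$$F_\ell^2\le4A_2\ell^{-2}t^2N\tag{10}$$

except with probability $\min[2^{-\ell},\exp\{-A_2D_J/(12\ell^5)\}]$.

Sum the failure probabilities over $\ell$, splitting the sum at $\ell=D_J^{1/6}$. Outside an event of probability $C\exp(-cD_J^{1/6})$, both (9) and (10) hold at every stage with $|S_\ell|\le m_\ell$. We work outside this event.

*The unsettled points.* A point of $S_{\ell-1}$ has $|\xi_i^{\ell,a}|>t$ or $|\delta_i^{\ell,a}|>t$ for some $a$. If $|S_\ell|\le m_\ell$, then (8) and (9) give

$$|S_{\ell-1}|\le72(A_1+1)\ell^4N_{t,J+\ell}+N\le C_0\ell^4N_{t,J+\ell-1}=m_{\ell-1}.$$

Since $|S_{\ell_0}|\le m_{\ell_0}$, this holds at all stages by induction. In particular $|S_0|\le C_0N$.

*The settled points.* Suppose that $i$ is settled at stage $\ell$ with error above $6t$. Then all the fits of that stage lie on the same side of $f_0(\mathbf x_i)$, at distance more than $2t$. So either $|\delta_i^{\ell,a}|>t$ for some $a$, or $\operatorname{dist}(0,I_i)>t$. Over all stages, (8) allows at most $N$ points of the first kind, and (10) allows at most $7A_2N$ of the second. Adding $|S_0|$ gives $C_1N$. □

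**Lemma A.1.** *Let $\bar a$ be the $\gamma$-combination of numbers $a_t$ with largest threshold $t_0$. Then $|\bar a-a_{t_0}|\le2\gamma t_0$. If $t$ is a threshold and $|a_{t'}-\mu|\le\gamma t'$ for all thresholds $t'\ge t$, then $|\bar a-\mu|\le3\gamma t$.*

*Proof of Lemma A.1.* The steps after the threshold $t$ move the value by at most $2\gamma(t/2+t/4+\cdots)=2\gamma t$ in total. This gives the first claim. Next suppose that $|\bar a_{2t'}-\mu|\le2\gamma t'$. Then the interval used at $t'$ contains $\mu$, so $|\bar a_{t'}-\mu|\le|a_{t'}-\mu|\le\gamma t'$. Induction down to $t$ gives the second claim. □

*Proof of Theorem 3.1.* Fix $\zeta\ge1$. Put $\bar t=\sqrt q\,\sigma$, $\nu=(r-1)s/\alpha$ and, for $t>0$,

$$z=\sqrt qM/t,\qquad \chi(t)=\max\{t/\bar t,\ (\bar t/t)^{1/\alpha}\},\qquad \Phi(t)=\bar t/t+(\bar t/t)^2z^{1/\alpha}\log^\nu(e+z).$$

Let $J(t)$ be the least $J\ge0$ with $\eta_J\le c_*t$ and $D_J\ge q\zeta\chi(t)$. Both conditions persist for larger $J$.

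*The size of $J(t)$.* Suppose that $J\ge1$ is the least index with $\eta_J\le c_*t$. Then $2^{(J-1)\alpha}J^{(r-1)(1/p-1/2)}<z/c_*$. This gives $J\le C\log(e+z)$, and then $D_J\le Cqz^{1/\alpha}\log^\nu(e+z)$. The least index satisfying the second condition has $D_J\le2^rq\zeta\chi(t)$. Since $M\ge\sigma$ implies $z\ge\bar t/t$, we conclude that

$$N_{t,J(t)}\le C\zeta\Phi(t).\tag{11}$$

The function $t\Phi(t)$ is nonincreasing. At $t=\rho_k$, formula (5) gives $\bar t/t\le\sqrt k$, $z\le\kappa_k$ and $(\bar t/t)^2z^{1/\alpha}=k\log^{-\nu}(e\kappa_k)$. Therefore

$$\Phi(\rho_k)\le Ck.\tag{12}$$

*Step 3 of the algorithm.* Apply Lemma 3.6 to all $t<t_+$ and $J(t)\le J\le3h$. The numbers $D_J$ grow geometrically in $J$, and $\chi(t)$ grows geometrically on both sides of $\bar t$. So all these conclusions hold on an event of probability at least $1-C\exp(-c\zeta^{1/6})$.

On this event, if $J(t)\le3h$, then $J(t)$ satisfies the condition of step 3, and hence $\hat J\le J(t)$. Comparing $\hat J$ with $J(t)$ yields

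$$\#\{i:|\hat f_i^t-f_0(\mathbf x_i)|>18t\}\le3C_1N_{t,J(t)}.\tag{13}$$

If $J(t)>3h$, then (13) is trivial because $N_{t,J(t)}\ge n$.

*Step 4 of the algorithm.* Let $e_{(1)}\ge\dots\ge e_{(n)}$ be the ordered absolute errors of $\hat{\mathbf f}$. Suppose first that $\zeta\le2^h$. Except with probability $Ce^{-\zeta}$ we have $\max_i|\epsilon_i|\le18t_+$. By Lemma A.1, (11) and (13), for every threshold $t$,

$$\#\{i:|\hat f_i-f_0(\mathbf x_i)|>54t\}\le C\zeta\sum_{t'\ge t}\Phi(t')\le C\zeta\Phi(t).$$

By (12), the right side is less than $k$ when $t\ge C'\zeta\rho_k$, for a large enough constant $C'$. Take the least threshold with this property. It is at most $2C'\zeta\rho_k$, because $\rho_k\ge\sigma/\sqrt n\ge\sigma2^{-h}$. If there is no such threshold, use $e_{(1)}\le54t_+$. In both cases $e_{(k)}\le C\zeta\rho_k$.

Suppose now that $\zeta>2^h$. Except with probability $2\zeta e^{-\zeta^2/2}$ we have $\max_i|\epsilon_i|\le\sigma\zeta$. Lemma A.1 then gives $e_{(1)}\le37\sigma\zeta\le37\zeta^2\rho_k$ for every $k$.

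Thus $e_{(k)}\le C\zeta^2\rho_k$ for all $k$, with probability at least $1-C\exp(-c\zeta^{1/6})$. By (5),

$$\rho_i\le(k/i)^{\alpha/(2\alpha+1)}\rho_k\qquad\text{for }i\le k,\tag{14}$$

so $\sum_{i\le k}\rho_i^2\le(2\alpha+1)k\rho_k^2$. For $|S|=k$ we have $\|\hat{\mathbf f}-\mathbf f_0\|_S^2\le k^{-1}\sum_{i\le k}e_{(i)}^2$. Hence $Z\le C\zeta^2$ on the same event, and the theorem follows. □

*Proof of Theorem 3.2.* Put $\mathbf x_{k+1}=\dots=\mathbf x_n=\mathbf x_*$ for a fixed point $\mathbf x_*$, and draw $\mathbf x_1,\dots,\mathbf x_k$ independently and uniformly. By (2) there is $J_1=J_1(r,\psi)$ such that, for $J\ge J_1$, the set $G'=\{g\in G_J:\psi_g(\mathbf x_*)=0\}$ has at least $D_J/(2A)$ elements. Put

$$\tau_J=M2^{-Js}(q/D_J)^{1/p}=M2^{-J(\alpha+1/2)}(J+1)^{-(r-1)/p},$$

and let $J$ be the least index $\ge J_1$ with $\tau_J^2\le\sigma^2/k$. Then $\tau_J^2\ge c\sigma^2/k$: by minimality if $J>J_1$, and by $M\ge\sigma$ if $J=J_1$. Moreover $2^{J(2\alpha+1)}(J+1)^{2(r-1)/p}\ge\kappa_k$. Hence $J+1\ge c\log(e\kappa_k)$, and

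$$\frac{\sigma^2D_J}{k}\ge\frac{q\sigma^2}k\big\{\kappa_k(J+1)^{2(r-1)s}\big\}^{1/(2\alpha+1)}\ge c\rho_k^2.\tag{15}$$

Let $f_0=\sum_{g\in G'}\beta_g\psi_g$, where the $\beta_g$ are independent with density $\tau_J^{-1}\cos^2\{\pi\beta/(2\tau_J)\}$ on $[-\tau_J,\tau_J]$. Then $f_0\in\mathcal B^s_p(M)$, and the prior has Fisher information $\pi^2\tau_J^{-2}I$.

The van Trees inequality (Gill and Levit, 1995) states that the Bayes risk for estimating $\mathbf a^T\beta$ is at least $|\mathbf a|^4/(\mathbf a^T\mathcal I\mathbf a)$, where $\mathcal I$ is the sum of the information matrices of the data and of the prior. Put $K_{il}=\sum_{g\in G'}\psi_g(\mathbf x_i)\psi_g(\mathbf x_l)$. The Bayes risk at $\mathbf x_i$ is then at least

$$\frac{K_{ii}^2}{\sigma^{-2}\sum_{l\le k}K_{il}^2+\pi^2\tau_J^{-2}K_{ii}},$$

with the convention $0/0=0$.

For distinct $i,l\le k$, orthonormality and (2) give $EK_{ii}=EK_{il}^2=|G'|$ and $EK_{ii}^2\le AD_J|G'|$. By the Cauchy–Schwarz inequality, the average of the last display over the design is at least

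$$\frac{|G'|}{\sigma^{-2}(k+AD_J)+\pi^2\tau_J^{-2}}\ge c\sigma^2\min(D_J/k,1).$$

Average over $i\le k$, choose a design which attains at least the mean, and use (15). □

*Proof of Corollary 3.3.* We have $e_{(k)}\le Z\rho_k$, so $\|\hat{\mathbf f}-\mathbf f_0\|_u^u\le Z^un^{-1}\sum_k\rho_k^u$. By (14), $n^{-1}\sum_k\rho_k^u$ is $O(\rho_n^u)$ for $u<2+1/\alpha$, and $O(\rho_n^u\log n)$ for $u=2+1/\alpha$. For larger $u$ the series $\sum_k\rho_k^u$ converges. For $u=\infty$ use $e_{(1)}\le Z\rho_1$.

For the lower bounds, note that $\|\mathbf a\|_u\ge(|S|/n)^{1/u}\|\mathbf a\|_S$ when $u\ge2$. Apply Theorem 3.2 with $k=n$ and with $k=1$. □

*Proof of Theorem 4.1.* The kernel matrix has trace $O(n)$, so its $\lceil n/2\rceil$ smallest eigenvalues are $O(1)$. Hence $|\Pi\mathbf f_0|^2=O(\|f_0\|_\Gamma^2)=O(1)$, and $\hat\sigma=\sigma+O_p(n^{-1/2})$.

We now use Le Cam's discretization argument. With probability as close to one as we wish, $\hat\sigma$ belongs to a deterministic set of boundedly many values $\sigma'$, each equal to $\sigma+O(n^{-1/2})$. It therefore suffices to treat the algorithm run with one such $\sigma'$.

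If the noise level were $\sigma'$, Theorem 3.1 with radius $2M$ would give $Z=O_p(1)$, since the rates change only by a constant factor. The likelihood ratio of $N(\mathbf f_0,\sigma^2I)$ to $N(\mathbf f_0,\sigma'^2I)$ has second moment

$$\{1-(\sigma^2/\sigma'^2-1)^2\}^{-n/2}=O(1)$$

under the latter law. By the Cauchy–Schwarz inequality, $Z=O_p(1)$ under the true law as well. □

The next lemma is a margin bound, proved by the PAC-Bayesian argument of Langford and Shawe-Taylor (2002). From here on, the constants may depend on $d$ and $M/\sigma$.

**Lemma A.2.** *Let the $\mathbf x_i$ be independent with law $P$, and let $\zeta\ge1$. With probability at least $1-e^{-\zeta}$, every $w\in\mathcal H_\Gamma$ satisfies*

$$nP(|w|>5)\le2\#\{i:|w(\mathbf x_i)|>3\}+\|w\|_\Gamma^2+C\zeta .$$

*Proof of Lemma A.2.* Let $W=Y_0+\sum_j\Gamma_j^{-1/2}\sum_{g\in G_j}Y_g\psi_g$, with independent standard Gaussian coefficients. Consider the symmetric event on which $|Y_0|\le1/2$ and $|Y_g|\le(j+1)/(4Aq)$ for all $j$ and $g\in G_j$. It has probability $\pi_0>0$, because the probabilities of the individual failures are summable. For the same reason the series converges uniformly almost surely.

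By (2), $\sum_{g\in G_j}|\psi_g|\le A2^{-j/2}D_j$, so $\|W\|_\infty\le1$ on this event. The Cameron–Martin formula and symmetry then give

$$\Pr(\|W-w\|_\infty\le1)\ge\pi_0\exp(-\|w\|_\Gamma^2/2).$$

For a fixed set $\mathcal A$ we have $E\exp[nP(\mathcal A)/2-\#\{i:\mathbf x_i\in\mathcal A\}]\le1$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-\zeta}$ over the design,

$$E_W\exp\big[nP(|W|>4)/2-\#\{i:|W(\mathbf x_i)|>4\}\big]\le e^\zeta .$$

Restrict this expectation to $\|W-w\|_\infty\le1$. There $\{|w|>5\}\subset\{|W|>4\}\subset\{|w|>3\}$, and taking logarithms finishes the proof. □

*Proof of Theorem 4.2.* We work on the intersection of $\{Z\le\zeta\}$ with the event of Lemma A.2. Fix $k$, and let $t$ be the least threshold with $t\ge\zeta\rho_k$, so that $t\le2\zeta\rho_k$.

Fewer than $k$ errors of $\hat{\mathbf f}$ exceed $t$, and their squares sum to at most $kt^2$. Also $\|f_0\|_\Gamma^2\le C\sigma^2\le Ckt^2$. So for each $t'=2^it$, $i\ge0$, criterion (6) with threshold $t'$ is at most $Ckt^2$ at $f_0$, and hence at $f_{t'}$.

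Put $w=(f_{t'}-f_0)/t'$. If $|w(\mathbf x_l)|>3$, then $|f_{t'}(\mathbf x_l)-\hat f_l|>2t'$ or $|\hat f_l-f_0(\mathbf x_l)|>t'$. It follows that $\|w\|_\Gamma^2$ and $\#\{l:|w(\mathbf x_l)|>3\}$ are both at most $Ck4^{-i}$. Lemma A.2 gives

$$nP(|f_{t'}-f_0|>5t')\le C(k4^{-i}+\zeta).$$

We have $t^*\le C\zeta\sigma$ and $t\ge\zeta\sigma/\sqrt k$, so there are at most $Ck$ thresholds between $t$ and $t^*$. Lemma A.1 now yields

$$P(|\tilde f-f_0|>30\zeta\rho_k)\le C_2\zeta k/n\tag{16}$$

for some constant $C_2\ge1$. This also holds when $t>t^*$, since then $f_t=0$ and $\|\tilde f\|_\infty\le10t^*\le10t$. Moreover $\|\tilde f-f_0\|_\infty\le C\zeta\rho_1$.

Apply (16) with $\lfloor k/(C_2\zeta)\rfloor$ in place of $k$, or use the uniform bound if this integer is zero. By (14) we obtain the two displayed claims with $C\zeta^{3/2}$ in place of $\zeta$. Renaming $\zeta$ gives the stated form.

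Finally, let $e^*$ be the decreasing rearrangement of $|\tilde f-f_0|$ under $P$. On $[(k-1)/n,k/n)$ we have $e^*\le\zeta\rho_{\max(k-1,1)}$. The $L_u(P)$ bounds follow as in Corollary 3.3. For $Q\le BP$, (14) gives

$$\int(\tilde f-f_0)^2\,dQ\le B\int_0^{1/B}(e^*)^2\le C\zeta^2\rho_{\lceil n/B\rceil}^2 .\qquad\square$$

## References

Amato, U., Antoniadis, A., Pensky, M., 2006. Wavelet kernel penalized estimation for non-equispaced design regression. Statistics and Computing 16.

Amortila, P., Cao, T., Krishnamurthy, A., 2024. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216.

Chernozhukov, V., Hansen, C., Liao, Y., 2017. A lava attack on the recovery of sums of dense and sparse signals. Annals of Statistics 45, 39–76.

Donoho, D. L., Johnstone, I. M., 1998. Minimax estimation via wavelet shrinkage. Annals of Statistics 26, 879–921.

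Ferrere, B., Gamboa, F., Loubes, J.-M., 2026. Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Gaïffas, S., 2009. Uniform estimation of a signal based on inhomogeneous data. Statistica Sinica 19, 427–447.

Gill, R. D., Levit, B. Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 59–79.

Goldenshluger, A., Nemirovski, A., 1997. On spatially adaptive estimation of nonparametric regression. Mathematical Methods of Statistics 6, 135–170.

Haris, A., Simon, N., Shojaie, A., 2018. Wavelet regression and additive models for irregularly spaced data. Advances in Neural Information Processing Systems 31.

Kuchibhotla, A. K., Balakrishnan, S., Wasserman, L., 2024. The HulC: confidence regions from convex hulls. Journal of the Royal Statistical Society Series B 86, 586–622.

Langford, J., Shawe-Taylor, J., 2002. PAC-Bayes & margins. Advances in Neural Information Processing Systems 15.

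Lepski, O. V., 1991. Asymptotically minimax adaptive estimation I. Theory of Probability and its Applications 36, 682–697.

Lin, Y., 2000. Tensor product space ANOVA models. Annals of Statistics 28, 734–755.

Lin, Y., Zhang, H. H., 2006. Component selection and smoothing in multivariate nonparametric regression. Annals of Statistics 34, 2272–2297.

Ma, C., Pathak, R., Wainwright, M. J., 2023. Optimally tackling covariate shift in RKHS-based nonparametric regression. Annals of Statistics 51, 738–761.

Maurey, B., 1991. Some deviation inequalities. Geometric and Functional Analysis 1, 188–197.

Nemirovski, A., 2000. Topics in non-parametric statistics. Lecture Notes in Mathematics 1738, Springer.

Sadhanala, V., Tibshirani, R. J., 2019. Additive models with trend filtering. Annals of Statistics 47, 3032–3068.

Schmidt-Hieber, J., Zamolodtchikov, P., 2024. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. Bernoulli 30.

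Šidák, Z., 1967. Rectangular confidence regions for the means of multivariate normal distributions. Journal of the American Statistical Association 62, 626–633.

Tan, Z., Zhang, C.-H., 2019. Doubly penalized estimation in additive regression with high-dimensional data. Annals of Statistics 47, 2567–2600.

Temlyakov, V. N., 1995. An inequality for trigonometric polynomials and its application for estimating the entropy numbers. Journal of Complexity 11, 293–307.

Touzani, S., Busby, D. Multivariate wavelet kernel regression method. Preprint, IFP Energies nouvelles.
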